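# Lower Bounds for Tethered Multi-Goal Visiting in Planar Environments: The Uncrossed Tether

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper proves two lower bounds for tethered multi-goal visiting (TMV), in which a planar robot with a taut tether visits a prescribed sequence of goals and returns home with the tether retracted. Yang, Xiong and Wang solve TMV by listing the admissible configurations at every goal, and their implementation discards those whose tether crosses itself. We study the problem with this rule, for a point or disc robot among polygonal obstacles, with repeated goals allowed.

(a) It is NP-hard to approximate the shortest tour within any factor below $58/57$, even with an unlimited tether.

(b) Let $n$ be the largest number of admissible configurations at one location. Under the Strong Exponential Time Hypothesis, no optimal planner runs in time $n^{1-\varepsilon}\,\mathrm{poly}$ for any $\varepsilon>0$. Here poly is a polynomial in the input size and the number of segments of a tether.

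For a point robot and exact real arithmetic, known tools give time $n\,\mathrm{poly}$, so the exponent in (b) is best possible. Both bounds come from one environment, in which the tether stores Boolean variables and the robot pays a detour for each parity equation that they violate.

**Index Terms:** Tethered Path Planning, Multi-Goal Planning, Hardness of Approximation, Fine-Grained Complexity

## I. Introduction

A tether supplies a mobile robot with power and communication, but it also records how the robot has passed the obstacles. One location can be reached in many *configurations*, and the choice made at one goal affects the cost of reaching the next.

Yang, Xiong and Wang [1] showed that the *workspace*, the set of configurations that respect the tether length, is convex. They used this to solve the tethered multi-goal visiting (TMV) problem in three stages. A goal configuration pre-calculation (GCP) lists the $n_i$ configurations at the $i$-th goal. Then $\sum_i n_in_{i+1}$ path shortenings connect consecutive goals, and dynamic programming selects the tour. Their implementation drops every configuration whose tether crosses itself [1, Sec. VII-A]. We call the problem with this rule *uncrossed TMV*.

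The lists can be exponentially long. Since [1] already replaces the whole workspace by the goal configurations, it is natural to ask whether these can be avoided too, perhaps at a small loss of optimality. We give the following answers for polygonal environments.

1. Unless P = NP, no polynomial-time planner approximates uncrossed TMV within a factor below $58/57$, even when the tether length is unlimited (**Theorem 14**).
2. Let $n$ be the largest number of admissible configurations at one location. Under the Strong Exponential Time Hypothesis (SETH), no optimal planner for uncrossed TMV takes time $n^{1-\varepsilon}$, up to polynomial factors (**Theorem 15**).
3. For a point robot and exact real arithmetic, time linear in $n$ suffices, up to polynomial factors (**Proposition 16**). This follows from known tools and shows that the second bound is tight.

Thus the quadratic dependence on the number of configurations in [1] can be made linear, and under SETH the exponent cannot be lowered further. The hardness is not inherited from the travelling salesman problem, because the visiting order is given. It is caused by the rule against self-crossings.

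Section II reviews earlier work, and Section III states the problem. Section IV builds the environment. Section V shows how a tether stores bits in it, and Section VI derives the bounds. Section VII concludes.

## II. Related Works

### A. Tethered Planning with One Goal

Among polygons, a shortest length-constrained path to one goal can be found in polynomial time [2], [3]. Other planners search a graph whose nodes are configurations, built over a grid [4] or over the visibility graph [5].

### B. Tethered Planning with Several Goals

The closest work is [1]. Liu et al. [6] later gave a TMV planner based on a convex dissection of the free space. It also starts by computing all feasible configurations. Battocletti et al. [7] build a model of the configuration space from which entangled configurations are removed. We know of no published hardness result for uncrossed TMV.

### C. Hardness of Non-Crossing Paths

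Joining many terminal pairs by non-crossing paths of least total length is NP-hard [8]. Erickson and Nayyeri [9] solve this problem in time exponential only in the number of obstacles that carry terminals. Kostitsyna and Polishchuk [10] prove that routing one thick wire is NP-hard.

Those problems ask for one static drawing. Our tether has no thickness, and only its current shape must be uncrossed, so the robot may cross routes that it has already retracted. This lets a planar environment test arbitrary pairs of variables without crossover gadgets.

### D. Tools Used in This Paper

Detecting crossings by lifts to the universal cover is classical (see [11]), as are intersection numbers modulo 2. Theorem 14 starts from Håstad's hardness of two-variable equations [12], which uses a gadget of Trevisan et al. [13]. Theorem 15 groups variables in the way that is usual in reductions from SETH [15], [16].

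## III. Problem Modelling

We use the robot model of [1] in a polygonal environment.

1. The free space $\mathcal M_{\rm free}$ is a compact polygon with holes and rational vertices.
2. The robot is an omnidirectional disc of fixed rational radius $r\ge0$.
3. The tether joins a base point $p_0$ to the centre of the robot. It is taut and has no thickness.

### A. Terminologies and Notations

**Definition 1** (Configuration). A configuration at $p$ is a homotopy class of curves from $p_0$ to $p$ in $\mathcal M_{\rm free}$. Its *tether* is the unique shortest curve in the class. It is *admissible* if the tether has length at most $L$. A motion changes the configuration by concatenation. The *home* configuration is the constant curve at $p_0$.

**Definition 2** (Uncrossed). A configuration is *uncrossed* if its tether is a uniform limit of injective curves, and *crossed* otherwise.

An uncrossed tether may therefore touch itself. The approximating curves can be taken inside $\mathcal M_{\rm free}$, by pushing them in along a collar of the boundary.

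**Definition 3** (Size of the Workspace). For finite $L$, let $n$ be the largest number of admissible configurations, crossed or not, at any one location. Let $\kappa$ be the largest number of segments of an admissible tether. We write poly for a polynomial in $\kappa$ and the input size.

The numbers $n_i$ of [1] are at most $n$. Hence excluding time $n^{1-\varepsilon}$ also excludes time $(\max_i n_i)^{1-\varepsilon}$.

### B. Problem Statement

**Problem 4** (Uncrossed TMV). The input is $\mathcal M_{\rm free}$, $p_0$, a length $L\le\infty$, and goals $p_1,\dots,p_N$, which may repeat. A *tour* is a collision-free motion from the home configuration to itself that visits the goals in order. It must be admissible throughout and uncrossed at each of the $N$ visits. The task is to find a shortest tour.

**Remark 5** (Stricter Rules). Call a motion *clean* if its tether never meets itself at any moment. Each reduction below separates instances with a short clean tour from instances with no short tour at all. The lower bounds therefore also hold if touching is forbidden, or if crossings are forbidden between the goals as well.

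## IV. Construction of the Environment

### A. The Plane Graph

**Definition 6** (The Graph $G$). The parameters are integers $k,q\ge2$ and $\Lambda\ge4$, a length $w\in\{1,4\}$, and a length $\delta$ with
$$0<2\delta\le\min\{2,w\}.$$
Place the following vertices on a horizontal axis, from left to right:
$$p_0,\ u_0,u_1,\dots,u_k=v_0,\ v_1,\dots,v_\Lambda=s,\ t_1,t_2,t_3 .$$
Place a *hub* $H_1$ above the axis and a hub $H_0$ below it. The edges are as follows.

| Edges | Length |
|---|---|
| *Cell* $i$, for $1\le i\le k$: parallel edges $f_{i,1},\dots,f_{i,q}$ from $u_{i-1}$ to $u_i$, numbered from the top | $w$ |
| The *neck*: the edges $v_jv_{j+1}$, of which the last is called $e$ | $1$ |
| $t_1t_2$ and $t_2t_3$ | $1$ |
| *Spokes* from each hub to $u_1,\dots,u_k,t_1,t_3$ | $1$ |
| A *short spoke* from each hub to $s$ | $\delta$ |
| Pendant edges: $p_0u_0$, leaves $x_{i,0},\dots,x_{i,q}$ at $u_i$ for $i\ge1$, and leaves $a_0,a_1$ at $s$ | $0$ |

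The counterclockwise order around $u_i$ is
$$H_1,\ x_{i,0},\ f_{i,1},\ x_{i,1},\ \dots,\ f_{i,q},\ x_{i,q},\ H_0,\ \text{the edges going right}.$$
Around $s$ it is $H_1,a_1,e,a_0,H_0$. There is no edge $st_1$.

```
              H1   (joined to u1, ..., uk, s, t1, t3)

p0 - u0 === u1 === ... === uk - v1 - ... -e- s     t1 - t2 - t3
             cells                 neck

              H0   (joined to the same vertices)
```
*Fig. 1. The graph $G$, without its spokes and the leaves $x_{i,l}$, $a_0$, $a_1$.*

A walk is *reduced* if it never follows an edge immediately by its reverse. The length of a walk $W$ is denoted $|W|$.

### B. From the Graph to a Polygon

**Lemma 7** (Realisation). Let $0<\eta<1$. In time polynomial in the size of $G$, $1/\delta$ and $1/\eta$, one can compute a free space and a unit of length with the following properties.

1. The free space is a thickening of a polygonal drawing of $G$. It consists of a convex *room* around each vertex and a simple polygon, the *corridor*, along each edge. These pieces meet only in segments called *doors*. The doors of a room lie in the interiors of distinct, non-collinear sides.
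2. An edge of length $\ell$ is drawn with length at most $\ell+\eta$. Every curve through its corridor, from door to door, has length at least $(1-\eta)\ell$. Every free point is joined to some vertex by a free curve of length at most $w+1$.
3. The drawing is collision-free. So is every segment in a room between two points where the drawing meets its doors.

*Proof.* Subdivide the parallel edges and take a straight-line drawing of the plane graph on a polynomial grid [17]. Shrink it until all edges are shorter than $\eta\delta/4$. Each edge then has a private disc of inverse polynomial radius. For an edge with $\ell>0$, insert in this disc a zigzag with polynomially many segments that brings its length into $[\ell,\ell+\eta]$.

Surround each vertex by a small convex polygon whose sides are crossed by at most one edge each, in their interiors. Thicken the remaining parts of the edges. All angles and feature distances can be kept inverse polynomial. Hence inverse polynomial room sizes and corridor widths ensure that a curve through a corridor is shorter than the drawn edge by at most $\eta\delta$. This gives 1 and 2.

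The curves in 3 have rational coordinates of polynomial bit length and avoid the boundary. Enlarge the whole picture until their clearance exceeds $r$. ∎

All goals will be vertices of $G$. Configurations at a vertex correspond to reduced walks from $p_0$ to it, and we identify the two.

In the universal cover, every door is a straight segment that separates the space, and a shortest path meets it in a connected set. The tether of $W$ therefore runs through exactly the rooms and corridors of $W$, in order. In each room it is a straight segment, at positive distance from the doors that this passage does not use.

If a tour has configurations $W$ and $W'$ at consecutive goals, the *leg* between them is the reduction of $W^{-1}W'$. The home configuration supplies the first and last legs. The *cost* of a tour is the total length of its legs in $G$. By Lemma 7,
$$\text{length of a tour}\ \ge\ (1-\eta)\cdot\text{cost}.\tag{1}$$
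The tours that we construct follow the drawing, with shortcuts inside rooms, and traverse polynomially many edges. Their length exceeds their cost by at most $\eta$ per edge. We can thus argue with costs and choose $\eta$ last.

### C. Goal Sequences That Check Equations

**Definition 8** (Check and Block). An *equation* has the form $x+y=d \pmod 2$, where $x$ is a leaf at $u_i$ and $y$ is a leaf at $u_j$, with $j\ge1$ and $w(i-j)\ge4$. Its *check* is the goal sequence
$$\begin{aligned}
d=0:&\quad a_0,a_1,x,y,x,a_1,a_0,\\
d=1:&\quad a_0,a_1,x,t_3,t_2,t_1,y,t_1,t_2,t_3,x,a_1,a_0 .
\end{aligned}$$
The *block* of a list $E$ of equations is the concatenation of their checks, with consecutive checks sharing the goal $a_0$.

The following legs and their reverses are called *direct*. Here $H$ is either hub.

| Direct leg | *Nominal* length |
|---|---|
| $a_0\,s\,a_1$ | $0$ |
| $a_1\,s\,H\,u_i\,x$ | $1+\delta$ |
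| $x\,u_i\,H\,u_j\,y$, $\ x\,u_i\,H\,t_3$, $\ t_1\,H\,u_j\,y$ | $2$ |
| $t_3t_2$, $\ t_2t_1$ | $1$ |

A check has nominal length $6+2\delta+8d$. Let $B(E)$ be the nominal length of the block of $E$.

**Lemma 9** (Detours). A leg of a check that is not direct exceeds its nominal length by at least $2\delta$.

*Proof.* Pendant edges occur only at the ends of a reduced walk, so we ignore them. Put $U=\{u_1,\dots,u_k,t_1,t_3\}$. A nonempty reduced walk between vertices of $U$ is either one cell edge, or has at least two edges, the first and last of length at least 1. Its length is thus at least $\min\{2,w\}\ge2\delta$.

We claim:

$(*)$ A reduced walk from a hub to $U$, other than a single spoke, has length at least $1+2\delta$.

If the walk starts with a unit spoke, apply the previous bound to the remainder. Otherwise it goes to $s$. From there it runs through the whole neck, or it takes the other short spoke and then a unit spoke. This proves $(*)$.

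Now consider an indirect leg of each type.

- From $a_0$ to $a_1$, it leaves and re-enters $s$, at cost at least $2\delta$.
- From $s$ to $u_i$, it starts with the whole neck, of length at least $4\ge1+3\delta$, or with a short spoke, after which $(*)$ applies.
- Between two vertices of $U$, suppose that it contains a hub. Split it there. One of the two parts is not a spoke, so $(*)$ gives length at least $2+2\delta$. If it contains no hub, it joins $u_i$ to $u_j$ along the axis and has length at least $4\ge2+2\delta$.
- Between $t_2$ and $t_1$ or $t_3$, it contains a hub, so its length is at least $3\ge1+2\delta$. ∎

## V. The Tether as a Memory

We want the robot to lay its tether along the axis, so that each leaf $x_{i,l}$ lies above or below it. The robot is free to lay any other shape. This section shows that every shape that leaves the neck in place still defines an assignment of bits, and that the checks charge for its violated equations.

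### A. Three Topological Lemmas

The universal cover of $G$ is a plane tree. Let $R$ be a path in it and $z$ a vertex off $R$. We say that $z$ lies *left* (or *right*) of $R$ if the path from $z$ to $R$ arrives at an interior vertex of $R$ from the left (or right).

**Lemma 10** (Crossing). Let $W$ be a configuration, and let $A$ and $R$ be lifts of subwalks of $W$. If the ends of $A$ lie on opposite sides of $R$, then $W$ is crossed. In particular, $W$ is crossed if two of its passages through a vertex use four distinct edges that alternate around it.

*Proof.* Take the lifted rooms and corridors of $A\cap R$. Add the four corridors by which $A$ and $R$ leave this path, each cut off at a cross-section in its middle. The result is a disc. On its boundary, the cross-sections of $A$ alternate with those of $R$.

Let $\gamma$ be a curve close enough to the tether. One lift of $\gamma$ contains an arc in this disc joining the cross-sections of $A$, and one contains an arc joining those of $R$. The arcs meet. The two lifts are distinct, since $A\cup R$ branches and a reduced walk lifts to a simple path. Distinct lifts differ at every parameter value, so $\gamma$ is not injective. ∎

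**Lemma 11** (Reset). Let $W$ be a configuration at a vertex $z$ with leaves $a,a'\neq p_0$. Suppose that an earlier passage of $W$ through $z$ separates $a$ from $a'$ in the cyclic order. Then at least one of $Wa$ and $Wa'$ is crossed.

*Proof.* Split $W=PJ$ at that passage, so that $J$ is a nonempty closed walk. Fix a lift $\tilde z$. Let $A$ be the lift of $W$ that ends at $\tilde z$, and let $R$ be the lift whose part $P$ ends at $\tilde z$. They start at different lifts of the leaf $p_0$. Hence neither contains the start of the other.

Consider the first vertex of $A$ on $R$. If it were the end of $R$, then $A$ would continue backwards along $R$ to $\tilde z$. The walk $W$ would end with both $J$ and $J^{-1}$, giving $J=J^{-1}$. This is impossible for a nonempty reduced walk.

So that vertex is interior to $R$, and the start of $A$ lies on one side of $R$. The lifts of $a$ and $a'$ at $\tilde z$ lie on opposite sides of $R$. Extend $A$ to the one opposite its start and apply Lemma 10. ∎

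A *stem* is a configuration at $s$ that uses $e$ exactly once, as its last edge. A *probe* is a reduced walk in $G-e$ from $s$ to a leaf $x_{i,l}$. Sums of bits, and sums of walks viewed as edge multisets, are taken modulo 2.

**Lemma 12** (Parity). For each stem $P$ there is a map $I$ from probes to $\{0,1\}$ with these properties.

1. If $PQ$ is uncrossed, then $I(Q)=0$.
2. Let $Q,Q'$ be probes with the same end, and let $Q+Q'$ be a sum of cycles of $G-e$. Then $I(Q)+I(Q')$ is the parity of the number of these cycles that separate $p_0$ from the interior of $e$ in the plane.

*Proof.* Remove the part of corridor $e$ between two cross-sections, and cut off every pendant corridor at a cross-section. In the remaining surface, $P$ is an arc from the cross-section of $p_0u_0$ to the first cross-section of $e$. A probe $Q$, extended backwards, is an arc from the second cross-section of $e$ to that of its leaf.

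These four cross-sections are disjoint boundary segments. The intersection number $I(Q)$ of the two arcs modulo 2 is therefore invariant under homotopies that keep the ends in their segments.

If $PQ$ is uncrossed, an injective curve close to its tether contains disjoint subarcs in the classes of $P$ and $Q$. This proves 1.

Intersection numbers are additive, so $I(Q)+I(Q')$ is the sum of the intersection numbers of $P$ with the cycles. By the Jordan curve theorem, a cycle contributes 1 exactly when it separates the ends of $P$. This proves 2. ∎

For a leaf $x$ at $u_i$, define the bit *stored* by $P$ as
$$\sigma_P(x)=I(sH_0u_ix).$$
The cycle $Z_i=sH_0u_iH_1s$ separates $p_0$ from $e$, because a path along the axis crosses it once, at $u_i$. Hence
$$I(sH_bu_ix)=\sigma_P(x)+b,\qquad b\in\{0,1\}.\tag{2}$$

### B. The Cost of a Block

A stem is *straight* if it runs from left to right along the axis. It then uses one edge $f_{i,j_i}$ of each cell, and we call $j_i$ the *value* of cell $i$. Let $V(E,P)$ be the number of equations of $E$ violated by $\sigma_P$.

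**Theorem 13** (Cost of a Block). Let $P$ be a stem and $E$ a list of equations.

(a) Suppose that the configurations at the goals of the block of $E$ are uncrossed, and that each has the form $PQ$ with $Q$ avoiding $e$. Then the block costs at least $B(E)+4\delta V(E,P)$.

(b) If $P$ is straight, then
$$\sigma_P(x_{i,l})=1\iff l<j_i.\tag{3}$$
Moreover, a clean motion from $Pa_0$ to $Pa_0$ serves the block at cost $B(E)+4\delta V(E,P)$. Its tether always follows a walk of length at most $|P|+6$.

*Proof of (a).* Each check has two halves, and we read both from $a_0$ to $y$. By Lemma 9, it suffices to show that if all legs of a half are direct, then $\sigma_P$ satisfies the equation. Write $\sigma=\sigma_P$.

The configurations at $a_0$ and $a_1$ are $PJa_0$ and $PJa_1$, for one closed walk $J$. If $J$ is nonempty, it starts with a short spoke. The passage from $e$ to that spoke separates $a_0$ from $a_1$, contrary to Lemma 11. So $J$ is empty.

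The configuration at $x$ is then $P\,sH_bu_ix$ for some $b$. Lemma 12 and (2) give $b=\sigma(x)$. Let $PQ$ be the configuration at $y$, so that $I(Q)=0$.

If $d=0$, then $Q$ is the reduction of $sH_bu_iH_{b'}u_jy$ for some $b'$. Since
$$Q+sH_{b'}u_jy=(b+b')Z_i,$$
we obtain
$$0=I(Q)=(\sigma(y)+b')+(b+b')=\sigma(x)+\sigma(y).$$

If $d=1$, then $Q$ is the reduction of
$$sH_bu_iH_{b'}t_3t_2t_1H_{b''}u_jy$$
for some $b',b''$. It passes through $H_{b'}$ from $z$ to $t_3$, where $z=s$ if $b=b'$ and $z=u_i$ otherwise. If $b''=b'$, it passes through the same hub again, from $t_1$ to $u_j$. The left-to-right order is $u_j,z,t_1,t_3$, so these passages alternate, contrary to Lemma 10.

Thus $b''=b'+1$, and
$$Q+sH_{b''}u_jy=(b+b')Z_i+Z,\qquad Z=sH_{b'}t_3t_2t_1H_{b''}s .$$
The axis joins $p_0$ to the interior of $e$ without meeting the cycle $Z$. Therefore
$$0=I(Q)=(\sigma(y)+b'')+(b+b')=\sigma(x)+\sigma(y)+1 .$$

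*Proof of (b).* For $x=x_{i,l}$, put $b=1$ if $l<j_i$ and $b=0$ otherwise. The walk $P\,sH_bu_ix$ repeats no edge, and repeats only the vertex $u_i$. In that room, the doors to $H_b$ and to $x$ lie strictly on the same side of every segment between the two doors of $P$. So the tether is injective, and Lemma 12 and (2) give (3).

For a check, let $b=\sigma_P(x)$ and $b'=\sigma_P(y)$. Use the configurations $Pa_0$, $Pa_1$ and $P\,sH_bu_ix$ at the first three goals. At $y$ use
$$P\,sH_{b'}u_jy\quad(d=0),\qquad P\,sH_{1-b'}t_3t_2t_1H_{b'}u_jy\quad(d=1).$$
At $t_3,t_2,t_1$ use the prefixes of the last walk. The second half retraces the first.

All legs of the first half are direct, except possibly the one that leaves $x$. That leg changes hub exactly when the equation is violated. It then passes through $s$ and costs $2\delta$ more. This gives the stated cost. The longest walk has length at most $|P|+5+\delta$.

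Let the robot follow the drawing, but move straight from door to door when it passes between a spoke and a leaf in a room $u_i$. Its tether uses each corridor at most once, and at most one room twice. In that room, the second segment lies in the convex hull of the spoke door and the leaf door, so it misses the first segment. The motion is clean. ∎

## VI. Bounds for Uncrossed TMV

### A. Hardness of Approximation

We use the following theorem of Håstad [12], [13]; see [14, Sec. 1.5] for this form of the gap. Consider lists of equations modulo 2, each in two distinct variables. For every $\varepsilon>0$, it is NP-hard to distinguish the following cases:

- **Yes:** some assignment violates at most a fraction $1/4+\varepsilon$ of the equations.
- **No:** every assignment violates at least a fraction $5/16-\varepsilon$.

**Theorem 14** (Inapproximability). For every fixed $\rho<58/57$, it is NP-hard to approximate the optimal length of uncrossed TMV within the factor $\rho$, even when $L=\infty$.

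*Proof.* Take a list with $\nu$ variables and put $k=\nu+1$. Greedily find an assignment that satisfies at least half of the equations, and complement variables so that it becomes zero. Now at least half of the equations have $d=0$. Repeat the list until its size $\mu$ is at least $k/\varepsilon$.

Build $G$ with
$$q=2,\qquad w=4,\qquad\delta=1,\qquad\Lambda=\lceil5\mu/8\rceil .$$
Represent variable $i$ by the leaf $x_{i,1}$, leaving cell $k$ unused. This gives a list $E$ as in Definition 8. Each check has nominal length $8+8d$, so $B:=B(E)\le12\mu$. The goals are
$$v_0,v_1,\dots,v_\Lambda,\quad\text{the block of }E,\quad v_\Lambda,\dots,v_1,v_0 .$$

**Yes instances.** By (3), every assignment is stored by some straight stem. Lay this stem, serve the block as in Theorem 13(b), and retract. The tour is clean and costs at most
$$2(4k+\Lambda)+B+4(\tfrac14+\varepsilon)\mu\ \le\ B+(\tfrac94+14\varepsilon)\mu.\tag{4}$$

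**No instances.** Take any tour and concatenate its legs. Call the parts before and after the block the *opening* and the *closing*. The whole walk reduces to the empty walk, so it traverses every edge an even number of times.

The opening reaches every neck vertex from $p_0$, so it misses at most one neck edge. The same holds for the closing. Call a neck edge *light* if it is traversed once in the opening, once in the closing, and never in the block. Apart from at most two exceptions, every neck edge is light or is traversed at least four times.

*Case 1: the opening traverses some light edge $f$ from left to right.* The configuration at a goal is the reduction of the walk travelled so far. Throughout the block, that walk contains $f$ exactly once. So $f$ is not cancelled, and the reduced part before $f$ does not change.

A reduced walk between leaves can use a neck edge only by running through the whole neck. Hence all configurations of the block have the form $PQ$, with one stem $P$ and with $Q$ avoiding $e$. The opening and closing cost at least $\Lambda$ each. By Theorem 13(a), the tour costs at least
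$$2\Lambda+B+4(\tfrac5{16}-\varepsilon)\mu\ \ge\ B+(\tfrac52-4\varepsilon)\mu .$$

*Case 2: the opening traverses every light edge from right to left.* Let $v_jv_{j+1}$ be light. The opening leg from $v_j$ to $v_{j+1}$ cannot use this edge forwards. It must leave the neck at $v_0$ and re-enter at $s$, so it traverses every other neck edge. If there were three light edges, the legs belonging to two of them would both traverse the third. So there are at most two light edges, and the tour spends at least $4(\Lambda-4)$ on the neck.

Each leg of the block spends at least its nominal length outside the neck. To see this, contract the neck and the pendant edges. All remaining edges have length at least 1. A leg of positive nominal length still has distinct ends. If its nominal length is 2, these ends are not joined by a unit edge. The tour therefore costs at least
$$4(\Lambda-4)+B\ \ge\ B+(\tfrac52-16\varepsilon)\mu .$$

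In both cases, compare with (4) and use (1). As $\varepsilon$ and $\eta$ tend to zero, the ratio of the two bounds approaches
$$\frac{B+\frac52\mu}{B+\frac94\mu}\ \ge\ \frac{12+\frac52}{12+\frac94}=\frac{58}{57}.\qquad∎$$

If crossings were allowed, every check could be served at its nominal length, by taking direct legs and retracing them. The gap is thus due entirely to the rule against self-crossings.

### B. The Cost of Listing Configurations Cannot Be Avoided

SETH [15] states that for every $\varepsilon>0$ there is a clause width for which satisfiability on $\nu$ variables cannot be decided in time $O(2^{(1-\varepsilon)\nu})$. The next theorem holds in whichever machine model SETH is assumed.

**Theorem 15** (Lower Bound on Time). Assume SETH and let $0<\varepsilon<1$. No algorithm solves uncrossed TMV in time $n^{1-\varepsilon}\,\mathrm{poly}$. Nor does any algorithm, given $\theta\in(0,1)$, approximate the optimal length within $1+\theta$ in time $n^{1-\varepsilon}\theta^{-O(1)}\,\mathrm{poly}$.

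*Proof.* Take a CNF formula with $\nu\ge2$ variables. We construct, in polynomial time, an instance with an inverse polynomial gap, polynomial $\kappa$, and $n\le2^{\nu+o(\nu)}$.

**Stage 1: Memory and pointer.** Let $q$ be the power of two with $\nu\le q<2\nu$. Split the variables into $M=\lceil\nu/\log_2q\rceil\le q$ groups of at most $\log_2q$ variables each. Put
$$k=M+4,\qquad w=1,\qquad\Lambda=4,\qquad L=k+11 .$$
For $i\le M$, fix a map from the $q$ values of cell $i$ onto the assignments of group $i$. Cell $k$ is a *pointer*: its value $j$ points to group $\min\{j,M\}$.

For a clause $C$, call a pair $(j,l)\in\{1,\dots,q\}^2$ *forbidden* if value $l$ of cell $i=\min\{j,M\}$ makes no literal of $C$ true. For each forbidden pair, put
$$X=x_{k,j-1},\quad X'=x_{k,j},\quad Y=x_{i,l-1},\quad Y'=x_{i,l},$$
and add four equations to a list $E_C$:
$$X+Y=1,\quad X'+Y'=1,\quad X+Y'=0,\quad X'+Y=0 .$$
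They meet the requirement of Definition 8, since $k-i\ge4$.

Consider a straight stem. If $X,X'$ store equal bits, or $Y,Y'$ do, then exactly two of these equations are violated. By (3), the only other case is that the pointer has value $j$ and cell $i$ has value $l$. Then all four are violated, and we say that the pair is *hit*.

Let $\Phi$ be the total number of forbidden pairs over all clauses, and set
$$\delta=\frac1{8(\Phi+1)} .$$

**Stage 2: Goals.** Begin with $u_0,\dots,u_{k-1}$. For each clause $C$, append the *round*
$$v_0,\dots,v_4,\quad\text{the block of }E_C,\quad v_4,\dots,v_0,\quad u_{k-1},\ x_{k-1,0},\ x_{k-1,q},\ u_{k-1}.$$
End with $u_{k-2},\dots,u_0$. Outside the blocks, call a leg direct if it is a single edge or two pendant edges. Let $T$ be the total nominal length, that is, the cost if all legs were direct.

**Stage 3: Satisfiable formulas.** Store a satisfying assignment in cells $1,\dots,M$. In each round, point to a group that satisfies the clause, apply Theorem 13(b), and retract to $u_{k-1}$. No pair is hit, so the cost is
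$$T+4\delta\cdot2\Phi=T+1-8\delta.\tag{5}$$
The tour is clean. Its tether follows walks of length at most $k+10$, so it is admissible for small $\eta$.

**Stage 4: Unsatisfiable formulas.** We show that a tour of cost below $T+1$ yields a satisfying assignment.

The edges shorter than 1 form a forest. Contract them to obtain a graph $G^*$ with unit edges. Reduced walks between two given vertices of $G$ correspond bijectively to reduced walks between their images in $G^*$.

A leg outside the blocks that has no more unit edges than a direct leg is therefore direct itself. Indeed, either it has no unit edge, or its one unit edge joins consecutive axis vertices. So every indirect leg outside the blocks exceeds its nominal length by at least 1. The same holds for legs between $a_0$ and $a_1$.

No leg is shorter than its nominal length, so in our tour all these legs are direct. Every other leg of a block has length below 3 and hence avoids the neck.

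Before the first round, the configuration is a left-to-right path $P_0$ ending at $u_{k-1}$. We claim that every round starts from $P_0$. Suppose that one does. It reaches $s$ with a straight stem $P$ extending $P_0$, and its block satisfies the hypothesis of Theorem 13(a). The last leg of the block is direct, so by Lemma 11 the block ends in the configuration $Pa_0$.

The robot then retracts the neck and returns to $u_{k-1}$ along an edge of cell $k$. If this is not the edge used by $P$, the tether keeps its earlier passage through $u_{k-1}$. That passage separates $x_{k-1,0}$ from $x_{k-1,q}$, contrary to Lemma 11. So the round ends at $P_0$, which proves the claim.

All rounds therefore use the same values in cells $1,\dots,M$. If $h$ pairs are hit in total, Theorem 13(a) bounds the cost from below by
$$T+4\delta(2\Phi+2h)=T+\frac{\Phi+h}{\Phi+1}.$$
Thus $h=0$. In every round the indicated group satisfies the clause, so the formula is satisfiable.

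By (1) and (5), an inverse polynomial $\eta$ makes the optimal length at most $T+1-7\delta$ for a satisfiable formula, and at least $T+1-\delta$ otherwise. Accuracy $\theta=\delta/(T+1)$ separates the cases.

**Stage 5: Counting configurations.** Fix a location and join it to a vertex by a curve of length at most 2. Appending this curve maps the admissible configurations at the location injectively to reduced walks from $p_0$ to that vertex. For $\eta\le1/(k+14)$, Lemma 7 bounds their length by
$$(L+2)/(1-\eta)\le k+14 .$$
These walks have $O(k)$ edges, so $\kappa$ is polynomial.

The degrees of $G^*$ are at most $\max\{2q+2,\,2k+5\}\le16q$. Hence $n\le(16q)^{k+15}$, and
$$\log_2n\ \le\ \Big(\frac{\nu}{\log_2q}+20\Big)(\log_2q+4)\ =\ \nu+O\Big(\frac\nu{\log\nu}\Big).$$
Either algorithm in the statement would thus decide satisfiability in time $2^{(1-\varepsilon)\nu+o(\nu)}$ for every fixed clause width. This contradicts SETH. ∎

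### C. A Matching Upper Bound

The last result combines the augmented visibility graph of [5] with the convexity theorem of [1]. That theorem states that the shortest motion between two admissible configurations is admissible throughout. For a point robot, it is the convexity of balls in the universal cover, which is a CAT(0) space.

**Proposition 16** (Linear Dependence on $n$). For a point robot and finite $L$, uncrossed TMV can be solved in time $n\,\mathrm{poly}$, using exact real arithmetic with square roots.

*Proof.* Call the base, the goals and the polygon vertices *sites*. A tether bends only at polygon vertices, and tautness is a local condition at each bend. Every prefix of an admissible tether is an admissible tether. We can therefore list all admissible configurations at sites by extending tethers one segment at a time. There are at most $n$ per site.

From each listed configuration, try the straight motion to each visible site. Find the resulting tether by path shortening [18], and look it up in a trie. If it is listed, add an edge with the length of the motion. The resulting graph is built in time $n\,\mathrm{poly}$.

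A shortest motion between two listed configurations bends only at polygon vertices and is admissible throughout. It is therefore a path in this graph.

Mark the uncrossed configurations at each goal, using the polynomial-time test for weak embeddings [19]. Suppose that the optimal costs of reaching the marked configurations at $p_i$ are known. One run of Dijkstra's algorithm, with these costs as initial labels, gives those at $p_{i+1}$. After $N+1$ runs, starting and ending at the home configuration, we have an optimal tour. The factor $\log n$ of the priority queue is polynomial, since a tether is a sequence of at most $\kappa$ segments. ∎

## VII. Conclusion

We have studied how far the multi-goal planner of [1] can be improved when self-crossing configurations are discarded, as they are in its implementation. An uncrossed tether can store an assignment of bits, and a sequence of goals can test that assignment.

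For a point robot and exact real arithmetic, the pairwise shortening stage can be replaced by a search that is linear in the number $n$ of configurations per location. Under SETH, no planner achieves a smaller exponent. Unless P = NP, no polynomial-time planner guarantees a tour within 1.7% of the optimum, even with an unlimited tether.

These are worst-case bounds, proved in environments with narrow winding corridors. They do not apply to the version of TMV that allows self-crossings. We do not claim that $58/57$ is the exact approximation threshold.
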